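# Short convergence proofs for learning automata and cellular learning automata with multiple reinforcement signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many learning tasks require an agent to choose several actions at once. Vafashoar and Meybodi introduced a pursuit automaton for such tasks. Their main theorem states that, for bounded stationary rewards, a unique optimal subset, and the learning rate $1-\gamma^{1/k}$ with $e^{-1}<\gamma<1$, the automaton converges in probability to the optimal subset. This paper derives the theorem, with almost sure convergence, from a single one-step inequality. The proof needs no estimate of the sample counts, no law of large numbers, and no quoted concentration inequality. A direct proof is also given for their second theorem, that a cellular learning automaton with potential local rules and vanishing exploration approaches the set of Nash equilibria. This proof uses no differential inclusions. It assumes the usual step-size conditions for the steps actually applied to each estimate, and an example shows that the theorem can fail otherwise.

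**Keywords:** Learning automata, Pursuit algorithm, Subset selection, Cellular learning automata, Potential games

## 1. Introduction

A learning automaton (LA) improves its decisions by trying actions in an unknown random environment. Estimator algorithms, which go back to Thathachar and Sastry [1], record the average reward of each action. The pursuit algorithm is the member of this family that moves its state toward the action with the best record.

Rajaraman and Sastry gave a finite-time analysis of pursuit [2]. Martin and Tilak observed that earlier proofs control the ranking of the actions at each fixed step, although it must be correct at all late steps simultaneously [3]. They addressed this by using the learning rate $1-\gamma^{1/k}$, Hoeffding's inequality, and a bound on the moment generating function of the sample counts. They also noted that almost sure convergence can be deduced from [4]. Zhang et al. treated absorbing pursuit schemes by means of regular functions [5].

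Vafashoar and Meybodi extended pursuit to the selection of $w$ out of $r$ actions, with a separate reinforcement for each selected action [6]. The proof of their main result [6, Theorem 1] follows the same plan as [3]. It shows that the sample counts grow, then that the estimates are consistent, and finally that the estimates are accurate at all late steps. They also introduced a multi-reinforcement cellular learning automaton (MCLA). Its convergence [6, Theorem 2] is reduced to the theorem of Leslie and Collins on generalised weakened fictitious play [7], which rests on the stochastic approximation theory of differential inclusions [8].

This paper proves both results without using any lemma of [6] or any convergence theorem for learning algorithms. For the main theorem, the reward total and the sample count of an action are placed in the same exponent. The resulting quantity contracts in expectation at every step, and this one fact replaces all three stages of the earlier proof. The ingredients are classical: exponential moments are used as in [9], and comparing estimates with the middle of the reward gap is standard for bandits [10]. The closest argument is [3, Lemma 4], which applies a one-step bound to an exponential of the count alone.

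For the second theorem, we combine the expansion of the potential used by Monderer and Shapley [11] with a level-crossing argument of the kind introduced by Nurminski [12]; see also [13]. Two hypotheses of that theorem need correction or interpretation, as Section 4.1 explains.

## 2. Preliminaries

This section fixes the terminology and states the two classical facts used in Section 4. Section 3 needs neither of them.

### 2.1. Learning automaton with multiple reinforcements

An automaton has *simple-actions* $a_1,\dots,a_r$. A *super-action* is a set of $w$ of them, where $1\le w<r$. At step $k\ge1$, the automaton performs a super-action $\alpha(k)$ and receives a signal $\beta_i(k)$ for each $a_i\in\alpha(k)$. The history of the first $k$ steps is denoted by $\mathcal F_k$.

### 2.2. Cellular learning automaton and potential local rules

A cellular learning automaton places an LA at each vertex, or cell, of a finite graph. The payoff $T_i(\alpha)$ of cell $i$ under a joint choice $\alpha=(\alpha_i,\alpha_{-i})$ depends only on that cell and its neighbors. The local rules are *potential* if there is a function $\psi$ such that

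$$T_i(\alpha_i,\alpha_{-i})-T_i(\alpha_i',\alpha_{-i})=\psi(\alpha_i,\alpha_{-i})-\psi(\alpha_i',\alpha_{-i})\quad\text{for all } i,\ \alpha,\ \alpha_i'. \tag{1}$$

Let $\Delta$ be the product of the probability simplices over the super-actions of the cells. We identify joint choices with the vertices of $\Delta$ and extend $T_i$ and $\psi$ multilinearly. The function

$$G(p)=\sum_i\Big[\max_{\alpha_i}\psi(\alpha_i,p_{-i})-\psi(p)\Big]$$

is continuous and nonnegative on $\Delta$. By Eq. (1), its zero set $\mathcal E$ is the set of Nash equilibria, which [6] also calls compatible points.

### 2.3. Two classical facts

**Martingale convergence** [14, Section 12.13]. A series of bounded martingale differences converges almost surely if the sum of their conditional variances is almost surely finite.

**Sard's theorem** [15]. If $f$ is a real $C^\infty$ function on an open subset of $\mathbb R^m$, then $\{f(u):\nabla f(u)=0\}$ has Lebesgue measure zero.

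## 3. Pursuit learning using multiple reinforcements

### 3.1. Multi-reinforcement learning automaton I

The signals are bounded. An increasing affine change of scale preserves the ranking of the estimates, so we take them in $[0,1]$. Given $\mathcal F_{k-1}$ and $\alpha(k)$, the signal of a selected action $a_i$ has a fixed mean $d_i$. As in [6], the index set $L$ of the $w$ best actions is unique:

$$\theta=\min_{i\in L}d_i-\max_{i\notin L}d_i>0 .$$

Its indicator vector $C_L$ is the optimal corner of the cube $[0,1]^r$.

The automaton keeps an energy vector $x(k)\in[0,1]^r$, with $x_i(0)=1/2$. It also keeps reward totals $Z_i(k)$ and counts $\eta_i(k)$, which start from constants with $\eta_i(0)\ge0$. Step $k$ of Algorithm I in [6] is as follows.

1. Form a provisional set by including each $a_i$ with probability $x_i(k-1)$.
2. Choose $\alpha(k)$ uniformly among the super-actions nearest to this set. That is, delete surplus members or add missing members at random.
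3. For each $a_i\in\alpha(k)$, add $\beta_i(k)$ to $Z_i$ and add $1$ to $\eta_i$.
4. Let $C(k)$ be the indicator vector of $w$ actions with the largest estimates $\hat d_i(k)=Z_i(k)/\eta_i(k)$, and set

$$x(k)=(1-\lambda(k))\,x(k-1)+\lambda(k)\,C(k). \tag{2}$$

Ties may be broken in any way, and $\hat d_i$ may have any value while $\eta_i=0$.

#### 3.1.1. Convergence analysis of the automaton

Let $\lambda(k)=1-\gamma^{1/k}$ with $\gamma\in(e^{-1},1)$, so that $b=-\ln\gamma$ lies in $(0,1)$. Let $h$ be the midpoint of $\max_{i\notin L}d_i$ and $\min_{i\in L}d_i$. Put $\sigma_i=-1$ for $i\in L$ and $\sigma_i=1$ otherwise, so that $\sigma_i(d_i-h)\le-\theta/2$ for every $i$. Define

$$V_i(k)=\exp\Big(\tfrac{\theta}{4}\,\sigma_i\big(Z_i(k)-h\,\eta_i(k)\big)\Big).$$

When $\eta_i(k)>0$, the inequality $V_i(k)<1$ says exactly that $\hat d_i(k)$ lies strictly on the same side of $h$ as $d_i$.

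**Lemma 1.** With $c=\gamma\theta^2/(32r)$, we have $E[V_i(k)]\le V_i(0)\exp(-c\,k^{1-b})$ for all $i$ and all $k\ge1$.

**Proof.** Let $1\le t\le k$. By Eq. (2),

$$x_i(t-1)\ge\tfrac12\gamma^{1+1/2+\dots+1/k}\ge\tfrac12\gamma^{1+\ln k}=\tfrac{\gamma}{2}k^{-b}.$$

A member of the provisional set is retained with probability at least $1/r$. Hence, given $\mathcal F_{t-1}$, the action $a_i$ is selected at step $t$ with probability at least $\gamma k^{-b}/(2r)$.

If $a_i$ is not selected, $V_i$ does not change. If it is selected, $V_i$ is multiplied by $e^Y$, where $Y=\frac\theta4\sigma_i(\beta_i(t)-h)$. Here $|Y|\le\theta/4<1$, and the conditional mean of $Y$ is at most $-\theta^2/8$. Since $e^Y\le1+Y+Y^2$, the conditional mean of $e^Y$ is at most $1-\theta^2/16$. Therefore

$$E[V_i(t)\mid\mathcal F_{t-1}]\le(1-c\,k^{-b})\,V_i(t-1). \tag{3}$$

Take expectations, apply this for $t=1,\dots,k$, and use $1-u\le e^{-u}$. ∎

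**Theorem 1.** Let the automaton of Section 3.1 use $\lambda(k)=1-\gamma^{1/k}$ with $\gamma\in(e^{-1},1)$. Then $x(k)\to C_L$ almost surely. In particular, for any $\varepsilon,\delta\in(0,1)$ there is $K^*$ such that

$$\Pr\{|x(k)-C_L|<\varepsilon\}>1-\delta\quad\text{for all }k>K^*.$$

**Proof.** Since $b<1$, Lemma 1 shows that $\sum_kV_i(k)$ has finite expectation. Thus, almost surely, $V_i(k)\to0$ for every $i$. So after some finite random step $K$, every action has been selected and every $V_i(k)$ is below $1$. The estimates in $L$ are then above $h$ and the others are below $h$, which gives $C(k)=C_L$ for all $k>K$. By Eq. (2),

$$x(k)-C_L=\gamma^{\frac1{K+1}+\dots+\frac1k}\,\big(x(K)-C_L\big)\longrightarrow0 .$$

The last assertion holds because almost sure convergence implies convergence in probability. ∎

## 4. Cellular learning automata with multiple reinforcements

This section is independent of Section 3. The symbols $\lambda$, $\gamma$ and $\eta$ now have the meanings they have in [6, Section 4].

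### 4.1. The model with maximum expected rewards

At step $k$, cell $i$ selects a set $\alpha_i(k)$ of $w_i$ simple-actions. Write $\alpha_{N(i)}$ for the choices of its neighbors. Given $\mathcal F_{k-1}$ and the joint choice $\alpha(k)$, each $a\in\alpha_i(k)$ receives a signal in $[0,D]$ with mean $F_i(a,\alpha_{N(i)}(k))$. The payoff of the cell is $T_i(\alpha)=\sum_{a\in\alpha_i}F_i(a,\alpha_{N(i)})$.

At the start of step $k$, the MCLA holds empirical action distributions $p(k)\in\Delta$ and tables $Q_i(k,\cdot,\cdot)$ that estimate the functions $F_i$. The cells choose independently given the past, and each proceeds as follows.

1. With probability $1-\lambda(k)$, it chooses a *greedy* super-action, which maximizes its payoff against $p_{-i}(k)$ as computed from $Q_i$. With probability $\lambda(k)/2$, it chooses uniformly. Otherwise it mutates the greedy choice, by a rule that plays no role below.
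2. For each $a\in\alpha_i(k)$, it replaces the entry $Q$ indexed by $(a,\alpha_{N(i)}(k))$ with $(1-\kappa)Q+\kappa\beta$. Here $\beta$ is the signal received by $a$, and the factor $\kappa\in[0,1]$ is determined by $\mathcal F_{k-1}$ and $\alpha(k)$.

The empirical distributions are then updated with a deterministic step $\gamma(k)\in[0,1]$:

$$p(k+1)=p(k)+\gamma(k)\big(\alpha(k)-p(k)\big). \tag{4}$$

For a given table entry, let $\kappa_k$ be the factor applied to it at step $k$, with $\kappa_k=0$ if it is not updated. We assume the following.

- **(A1)** $\lambda(k)\to0$.
- **(A2)** $\sum_k\gamma(k)=\infty$ and $\sum_k\gamma(k)^2<\infty$.
- **(A3)** For every entry, almost surely $\sum_k\kappa_k=\infty$ and $\sum_k\kappa_k^2<\infty$.

In [6], the square in (A2) is missing. This is a misprint, since the two printed conditions contradict each other. In place of (A3), that paper assumes that every entry is updated infinitely often, with factors from a sequence satisfying $\sum\eta(n)=\infty$ and $\sum\eta(n)^2<\infty$. This gives (A3) under the usual convention that the $n$th update of an entry uses $\eta(n)$. If $\eta$ is instead indexed by the global step, as in the pseudocode of [6], then (A3) need not hold and the conclusion can be false (Section 4.3).

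The exploration rate of [6] is $\lambda(k)=2\tau zk^{-1/s}$ for large $k$, where $\tau>0$, $z$ is the largest number of super-actions of a cell, and $s$ is the largest neighborhood size. It satisfies (A1). If $s$ counts the cell itself, this rate also guarantees infinitely many updates. Indeed, each entry is updated at a late step $k$ with conditional probability at least $(\lambda(k)/2z)^s=\tau^s/k$, and $\prod_{k\ge K}(1-\tau^s/k)=0$ for every large $K$.

### 4.2. Convergence analysis of the MCLA

Both lemmas below are standard, and we include their proofs. The first uses the familiar device of absorbing noise into the tail of a convergent series, as in [16]. The second also underlies the earlier treatments of potential games [8, 17].

**Lemma 2.** Under (A3), every entry of $Q_i$ converges almost surely to the corresponding value of $F_i$.

**Proof.** The error of an entry satisfies $e_{k+1}=(1-\kappa_k)e_k+\kappa_k\xi_k$, where $|\xi_k|\le D$ and $\xi_k$ has mean zero given $\mathcal F_{k-1}$ and $\alpha(k)$. By martingale convergence, $R_k=\sum_{j\ge k}\kappa_j\xi_j$ exists and tends to $0$ almost surely. The sequence $u_k=e_k+R_k$ satisfies $u_{k+1}=(1-\kappa_k)u_k+\kappa_kR_k$. Hence, for $k>K$,

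$$|u_k|\le|u_K|\prod_{j=K}^{k-1}(1-\kappa_j)+\sup_{j\ge K}|R_j| .$$

Letting $k\to\infty$ and then $K\to\infty$ gives $u_k\to0$, and so $e_k\to0$. ∎

**Lemma 3.** The set $\psi(\mathcal E)$ has measure zero.

**Proof.** An equilibrium $p$ lies in the relative interior of one face of $\Delta$. Every cell is indifferent among the super-actions in its support, so the derivative of $\psi$ along that face vanishes at $p$. Apply Sard's theorem to each of the finitely many faces of positive dimension. The vertices contribute finitely many further values. ∎

**Theorem 2.** If the MCLA of Section 4.1 has potential local rules and satisfies (A1)–(A3), then the distance from $p(k)$ to the set $\mathcal E$ of Nash equilibria tends to $0$ almost surely.

**Proof.** Since $\psi$ is multilinear, Eq. (4) gives

$$\psi(p(k+1))-\psi(p(k))=\gamma(k)X_k+O(\gamma(k)^2),\qquad X_k=\sum_i\big[\psi(\alpha_i(k),p_{-i}(k))-\psi(p(k))\big].$$

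Both $|X_k|$ and the implied constant have deterministic bounds.

Let $\mu_k$ be the largest error in the tables at the start of step $k$. A greedy choice of cell $i$ falls short of a best response by at most $2w_i\mu_k$, and any choice falls short by at most $w_iD$. By Eq. (1), the conditional mean $\bar X_k=E[X_k\mid\mathcal F_{k-1}]$ therefore satisfies

$$\bar X_k\ge G(p(k))-\varepsilon_k,\qquad \varepsilon_k=(2\mu_k+D\lambda(k))\sum_iw_i .$$

By Lemma 2 and (A1), $\varepsilon_k\to0$ almost surely.

Put $\zeta_k=\psi(p(k+1))-\psi(p(k))-\gamma(k)\bar X_k$. Then $\zeta_k=\gamma(k)(X_k-\bar X_k)+O(\gamma(k)^2)$, so $\sum_k\zeta_k$ converges almost surely, by (A2) and martingale convergence. Thus $y_k=\psi(p(k))+\sum_{j\ge k}\zeta_j$ satisfies

$$y_k-\psi(p(k))\to0,\qquad y_{k+1}-y_k=\gamma(k)\bar X_k\ge\gamma(k)\big(G(p(k))-\varepsilon_k\big). \tag{5}$$

Fix a sample path on which these statements hold. As $\Delta$ is compact, it suffices to exclude a limit point $p^*$ with $G(p^*)>0$.

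Suppose that there is one. Choose $g,\rho>0$ such that $G\ge2g$ within distance $2\rho$ of $p^*$, in the maximum norm. Take any $k$ such that $p(k)$ is within $\rho$ of $p^*$ and $\varepsilon_j\le g$ for all $j\ge k$. Let $m>k$ be the first index with $\gamma(k)+\dots+\gamma(m-1)\ge\rho$. By Eq. (4), the points $p(k),\dots,p(m-1)$ are within $2\rho$ of $p^*$, so Eq. (5) gives $y_m\ge y_k+g\rho$. Letting $k\to\infty$ along a subsequence with $p(k)\to p^*$, we obtain

$$\liminf_k y_k\le\psi(p^*)<\psi(p^*)+g\rho\le\limsup_k y_k .$$

By Lemma 3, there is a level $v\notin\psi(\mathcal E)$ strictly between $\psi(p^*)$ and $\psi(p^*)+g\rho$. Then $y_k\ge v>y_{k+1}$ for infinitely many $k$. Along these steps, Eq. (5) gives $G(p(k))<\varepsilon_k\to0$. It also gives $\psi(p(k))\to v$, because $y_{k+1}-y_k\to0$. A limit point $q$ of these $p(k)$ satisfies $G(q)=0$ and $\psi(q)=v$, which contradicts the choice of $v$. ∎

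### 4.3. On the averaging factors

The following example shows that infinitely many updates cannot replace (A3). Take one isolated cell that selects one of two actions. The actions $a_1$ and $a_2$ give the constant signals $1$ and $1/2$, so $a_1$ is the only equilibrium. Start both estimates at $1/4$, let $\lambda(k)=\gamma(k)=1/k$, and use the factor $\eta(k)=1/k$ at global step $k$. Both entries are almost surely updated infinitely often.

With positive probability, the first eight choices are all $a_2$. Condition on this event. The estimate of $a_2$ then equals $1/2$ forever. While the estimate of $a_1$ is below $1/2$, step $k$ raises it with probability at most $1/k$, and by at most $1/k$. By Markov's inequality, it ever reaches $1/2$ with probability at most $4\sum_{k>8}k^{-2}<1/2$.

Hence, with positive probability, $a_2$ remains greedy forever. The sum of $\gamma(k)$ over the non-greedy steps has expectation $\sum_k k^{-2}$, so it is almost surely finite. By Eq. (4), $p(k)$ therefore converges to $a_2$ with positive probability.

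## 5. Discussion

The proofs in [3, 6] handle the number of samples and the accuracy of their average separately. They join the two by applying Hoeffding's inequality conditionally on the sample count. That step is delicate, because the count depends on the observed rewards.

Another standard route first obtains infinitely many samples from the conditional Borel–Cantelli lemma, as in [18]. It then identifies the rewards observed at the random selection times as an independent sample and applies the strong law of large numbers.

Eq. (3) makes all of these intermediate results unnecessary. The selection probability and the reward gap enter the same contraction factor, and the accuracy of the estimates is never examined beyond their side of $h$. Only the conditional means and the boundedness of the signals are used, so signals received at the same step may be dependent. The argument is also quantitative. When all $\eta_i(0)$ are positive, Lemma 1 and Markov's inequality give

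$$\Pr\{C(k)\ne C_L\}\le \exp(-c\,k^{1-b})\sum_iV_i(0).$$

For Theorem 2, the route through [7, 8] requires a continuous-time interpolation, a limit set theorem for differential inclusions, and a description of their chain transitive sets. Here Eq. (5) and one crossing argument take their place. Martingale convergence and Sard's theorem are common to both routes.

## 6. Conclusion

Under the hypotheses of [6, Theorem 1], the multi-reinforcement pursuit automaton converges almost surely to its optimal corner, and the proof reduces to one contraction inequality. Under (A1)–(A3), the empirical distributions of an MCLA with potential local rules approach the Nash equilibria, and the proof can be carried out entirely in discrete time.
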